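# Hierarchical Model Decomposition of Undamped Oscillator Chains via Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical model decomposition represents a network as a cascade of local models and one global model, so that glocal (global/local) subcontrollers can be designed independently. It was introduced for networks with symmetry, which random inertia destroys. This paper shows that random inertia can also create a decomposition. We study an undamped chain of $n$ machines with identical lines and clusters of at most $r$ machines. The global subspace is free, and the state must be reproduced for all time with relative error $\varepsilon=e^{-\ell}$, where $\ln n\ll\ell$ and $\ell\ln^2n\ll r\ll n$. With identical machines, the global model must retain almost all $2n$ states. With independent, identically distributed inertias in $[1/2,3/2]$ of mean one, variance $\sigma^2$, and bounded density, its minimal order is asymptotic in probability to $\frac{8}{\pi\sigma}n\sqrt{\ell/r}$. If clusters are connected and the inertias in that range can be chosen, the best possible order is $\Theta\big(\frac{n\ell}{r}\ln\frac r\ell\big)$. These decompositions lead to distributed design of glocal controllers that measure angles and frequencies, subject to a closed-loop gain bound of $1/\varepsilon$.

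## I. Introduction

The subcontrollers of a large network are often designed by different parties. Sasahara, Ishizaki, Imura, Sandberg, and Johansson [1] showed how this can be done for glocal controllers [2]. Their *hierarchical model decomposition* writes the state as a superposition of local states and a global state, with local dynamics upstream of global dynamics. Each designer then works with one model. The method is scalable when all the models are small.

In [1], small models come from symmetry. The machines in a cluster are identical and are coupled to the outside in the same way. To illustrate an indecomposable system, the authors perturb the machine parameters randomly by up to 20%.

This paper asks whether the same perturbation can have the opposite effect. *Can heterogeneity create a hierarchical model decomposition, and how small can the global model then be?* We answer this question for undamped chains, an idealization of longitudinal power systems. We leave the global subspace free and allow a superpolynomially small error $\varepsilon=e^{-\ell}$.

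The contributions are as follows. First, we reduce existence of a decomposition to a count of modes and derive a distributed design under a gain bound. Second, we show that a homogeneous chain has no useful decomposition, and we determine the minimal global order of a random chain, including its leading constant. The lower bound covers all cluster sets, global subspaces, and system matrices. Third, for connected clusters, we find the optimum over all inertia profiles in a fixed range, up to a constant factor.

For $n$ machines, connected clusters, and $\ln n\ll\ell\le\sqrt n$, the least possible order of the largest model is as follows.

| Inertia | Order of the largest model |
|---|---|
| Identical | $\Theta(n)$ |
| Random, as in Assumption 2 | $(1+o(1))\big(128\,n^2\ell/(\pi^2\sigma^2)\big)^{1/3}$ |
| Best profile in $[1/2,3/2]$ | $\Theta(\sqrt{n\ell\ln n})$ |

### Related work

Retrofit control [3] gives a hierarchical representation of any network, but its downstream model has full order. Slow coherency [4] gives small global models when areas are weakly coupled. System level synthesis [5] confines disturbances by feedback. Here all lines are equally strong, and the confinement is a property of the open-loop network.

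The mechanism is Anderson localization. Matsuda and Ishii [6] found that low-frequency modes of a random chain decay in space at rate $\sigma^2\omega^2/8$. Rigorous low-frequency estimates appear in [7], [8]. The closest result is that of Bernardin, Huveneers, and Olla [9], who establish and use localization of the modes well above the first $\sqrt n$. Localization has also been studied as a way to confine vibration [10], in power grids [11], and as a source of fragility in networked control [12].

These works suggest that a random chain has many local modes, but they do not consider hierarchical models. To our knowledge, the lower bounds on model order, the exact constant, and the optimization over inertia profiles are new. Our proofs use the phase expansion of Pastur and Figotin [13], spectral averaging in the spirit of [14], and Furstenberg's theorem [15]. The optimal profile borrows from chirped optical mirrors [16] the idea of stacking reflectors for successive frequency bands.

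### Organization and Notation

Sec. II formulates the problems. Sec. III gives the existence condition and the controller. Sec. IV treats random inertia, and Sec. V treats designed inertia. Sec. VI concludes. All proofs are in the Appendix.

Norms are Euclidean or spectral. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change between lines. They depend only on the inertia distribution and on auxiliary parameters declared to be fixed.

## II. Problem Formulation

### A. Motivating Example

Place the second-order components of [1] on a line and omit damping:
$$m_k\ddot\theta_k+\sum_{l:\,|l-k|=1}(\theta_k-\theta_l)+u_k=0,\qquad k=1,\dots,n. \tag{1}$$
The existence condition in [1, Theorem 1] requires a machine outside a cluster to be adjacent to all of its members or to none. For $n\ge4$, the only admissible clusters are single machines and the whole chain.

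If all $m_k$ are equal, every mode is a cosine spread over the chain, so there is no local behavior to extract. If the $m_k$ are drawn uniformly from $[0.8,1.2]$, fast oscillations become trapped in short stretches while slow ones remain extended. This suggests a glocal structure, provided that we allow a small error and several global coordinates per cluster.

### B. System Description

Throughout, $m_k\in[1/2,3/2]$. Let $M=\mathrm{diag}(m_k)$, let $L$ be the path Laplacian, and put $H=M^{-1/2}LM^{-1/2}$. With $q=M^{1/2}\theta$, $x=(q,\dot q)$, and a rescaled input, (1) becomes
$$\dot x=Ax+Bu,\qquad A=\begin{bmatrix}0&I\\-H&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix}. \tag{2}$$
The matrix $H$ has simple eigenvalues $\omega_j^2$ and orthonormal eigenvectors $\phi_j$, where
$$\omega_0=0,\qquad 1/n\le\omega_1<\dots<\omega_{n-1}\le3 .$$
The vector $\phi_0$ is proportional to $M^{1/2}\mathbf 1$. We call the indices $j\ge1$ *modes*.

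Let the clusters $\mathcal I_1,\dots,\mathcal I_N$ partition the machines, with sizes $r_i$. Let $E_i\in\mathbb R^{n\times r_i}$ embed the coordinates of $\mathcal I_i$, and set $P_i=\mathrm{diag}(E_i,E_i)$ and $B_i=P_i^{\sf T}BE_i$. The hierarchical system of [1] is
$$\begin{aligned}\dot\xi_i&=\hat A_i\xi_i+B_i\hat u_i,\qquad i=1,\dots,N,\\ \dot\xi_0&=\hat A_0\xi_0+\textstyle\sum_{i=1}^N\hat R_i\xi_i+B_0\hat u_0,\end{aligned} \tag{3}$$
with $u=\sum_{i=0}^NE_i\hat u_i$ and $P_0B_0=BE_0$. In [1], $P_0$ and $E_0$ are broadcast matrices. Here they are free, as are the real matrices $\hat A_i,\hat R_i$. We call $n_0=\dim\xi_0$ the *global order*.

**Definition 1 ($\varepsilon$-Decomposition).** The system (3) is an *$\varepsilon$-decomposition* of (2) if the error $e=x-\sum_{i=0}^NP_i\xi_i$ satisfies
$$\|e(t)\|\le\varepsilon\Big(\|x(0)\|+\int_0^t\|u(t')\|\,dt'\Big),\qquad t\ge0,$$
for all inputs and all initial states with $e(0)=0$.

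For $\varepsilon=0$ and broadcast $P_0$, this is [1, Definition 1].

### C. Problem Formulation

Let $\nu(r,\varepsilon)$ be the least global order of an $\varepsilon$-decomposition whose clusters have at most $r$ machines. Define $\nu_{\rm c}(r,\varepsilon)\ge\nu(r,\varepsilon)$ in the same way for connected clusters, that is, intervals.

**Problem 1.** Determine $\nu(r,\varepsilon)$ for identical inertias and for random inertias.

**Problem 2.** Determine how small $\nu_{\rm c}(r,\varepsilon)$ can be made by choosing the inertias.

We write $\ell=\ln(1/\varepsilon)$ and $\tau=\varepsilon/n^3$. The asymptotic results concern the following regime.

**Assumption 1.** As $n\to\infty$, we have $\ell/\ln n\to\infty$, $r/(\ell\ln^2n)\to\infty$, and $r/n\to0$.

By *regular clusters* we mean $\lceil n/r\rceil$ intervals whose sizes differ by at most one.

## III. Distributed Design via Mode Counting

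### A. Existence Condition

A mode $j$ is said to *$\delta$-touch* a cluster if $|\phi_j(k)|>\delta$ for some machine $k$ in it. Let $S(\delta)$ be the number of modes that $\delta$-touch at least two clusters. These are the *interarea modes* at level $\delta$.

**Theorem 1 (Existence Condition).** Let $n$ exceed an absolute constant and let $0<\varepsilon<1/(2n)$. Fix the inertias and the clusters.

(a) If an $\varepsilon$-decomposition of global order $n_0$ exists, then one can delete at most $n_0/2$ modes so that each $\mathcal I_i$ is $2\varepsilon$-touched by at most $r_i$ remaining modes.

(b) If one can delete $g$ modes so that each $\mathcal I_i$ is $\tau$-touched by at most $r_i-1$ remaining modes, then an $\varepsilon$-decomposition with $n_0=2g+2$ exists.

(c) The least global order for these clusters lies between $S(2\varepsilon)-1$ and $2S(\tau)+2$.

Thus a mode is stored either in the global model or in every local model that it touches. An interarea mode need not be global: the state of (3) is redundant, so the local models have spare room for copies of it.

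### B. Controller Implementation

Copying modes can make the local matrices large. For control, we therefore assign all interarea modes to the global designer. Static orthogonal interfaces then suffice.

Given orthogonal matrices $[U_i\ V_i]\in\mathbb R^{r_i\times r_i}$, define
$$W_0=[E_1V_1\ \cdots\ E_NV_N],\qquad W_i=E_iU_i,\quad i=1,\dots,N.$$
Designer $i\in\{0,\dots,N\}$ measures $z_i=W_i^{\sf T}q$ and $\dot z_i$, and produces a signal $w_i$. The plant input is $u=\sum_{i=0}^NW_iw_i$. The model given to designer $i$ is
$$\ddot z_i+(W_i^{\sf T}HW_i)z_i=w_i+f_i, \tag{4}$$
where $f_i$ is a disturbance. Let $\mathcal K_i$ be the set of finite-dimensional linear time-invariant controllers that internally stabilize (4) with $H_\infty$ gain from $f_i$ to $z_i$ less than $1/\varepsilon$.

**Theorem 2 (Distributed Design).** Under the hypotheses of Theorem 1, the matrices $[U_i\ V_i]$ can be chosen so that $W_0$ has $S(\tau)+1$ columns and every tuple in $\mathcal K_0\times\dots\times\mathcal K_N$ internally stabilizes (2).

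The interfaces are computed once from the network model, after which the designers act independently. Under Assumption 1, the permitted gain exceeds every power of $n$.

## IV. Minimal Global Order

### A. Homogeneous Chain

**Proposition 1.** If all $m_k=1$, $n$ is large, and $2\varepsilon\le n^{-3/2}$, then $\nu(r,\varepsilon)\ge2n-4r-2$.

Hence freeing $P_0$ and allowing a small error do not help a homogeneous chain.

### B. Random Chain

**Assumption 2.** The inertias are $m_k=1+\eta_k$. The $\eta_k$ are independent and have a fixed bounded density supported in $[-1/2,1/2]$, with mean zero and variance $\sigma^2$.

The following theorem completes the answer to Problem 1.

**Theorem 3 (Minimal Order under Random Inertia).** Under Assumptions 1 and 2,
$$\nu(r,\varepsilon)=(1+o(1))\,\frac{8}{\pi\sigma}\,n\sqrt{\frac{\ell}{r}}\qquad\text{in probability}. \tag{5}$$
The same formula holds for $\nu_{\rm c}(r,\varepsilon)$, and for $S(\tau)$ with regular clusters.

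The proof shows that regular clusters attain (5). Adapting the clusters to the realized inertias therefore gains nothing to leading order. The global model (4) has $2S(\tau)+2$ states, asymptotically twice the minimum.

The theorem rests on a two-sided estimate of how far a mode reaches. Define
$$\Omega(d)=\sqrt{\frac{8\ell}{\sigma^2d}},\qquad \omega_*=\Omega(r/2)=\frac4\sigma\sqrt{\frac\ell r}.$$

**Lemma 1.** Let Assumptions 1 and 2 hold, and fix $\beta\in(0,1/4]$. There are $K,\bar\omega>0$ such that, w.h.p., the following hold for all modes $j$ and machines $k\ne a$ with $|\phi_j(k)|\ge1/n$, where $d=|k-a|$.

(a) If $d\ge K\ell$ and $\omega_j\ge(1+\beta)\Omega(d)$, then $|\phi_j(a)|\le\tau$.

(b) If $\omega_j\le\min\{\bar\omega,(1-\beta)\Omega(d)\}$, then $|\phi_j(a)|>2\varepsilon$.

There are about $2n\omega_*/\pi$ interarea modes, and half of them lie below $\omega_*$. An asymptotically minimal global model consists of this low-frequency half. Removing it frees just enough room in the local models to store the other half twice.

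### C. Motivating Example Revisited

For inertias uniform on $[0.8,1.2]$, we have $\sigma=0.2/\sqrt3$. By (5), the global model retains a fraction of about $11\sqrt{\ell/r}$ of the states. This fraction tends to zero, whereas it tends to one for identical machines. The constant also shows that the effect needs long chains: the formula gives one half at $r\approx500\ell$.

## V. Extension to Designed Inertia

Independent inertias reflect long waves poorly, because they average out over a wavelength. A better profile varies on every scale. Moving inward from each cluster boundary, we use $O(\ell)$ segments of length $1$, then $O(\ell)$ of length $2$, then of length $4$, and so on. The machines in a segment share one randomly drawn inertia. This graded profile solves Problem 2 up to a constant factor.

**Theorem 4 (Optimal Inertia Profile).** Let Assumption 1 hold and let $n$ be large.

(a) Every inertia profile in $[1/2,3/2]$ satisfies
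$$\nu_{\rm c}(r,\varepsilon)\ge c\,\frac{n\ell}{r}\ln\frac r\ell$$
with an absolute constant $c>0$.

(b) For each fixed $\delta\in(0,1/2]$, there is a profile in $[1-\delta,1+\delta]$, depending on $n,r,\varepsilon$, for which regular clusters give
$$\nu_{\rm c}(r,\varepsilon)\le2S(\tau)+2\le C_\delta\,\frac{n\ell}{r}\ln\frac r\ell .$$

Finally, we balance the local and global orders. Let $\nu_{\max}(\varepsilon)=\min_r\max\{2r,\nu_{\rm c}(r,\varepsilon)\}$.

**Proposition 2.** Suppose that $\ell/\ln n\to\infty$ and $\ell\le\sqrt n$.

(a) For identical inertias $m_k=1$, $\nu_{\max}=\Theta(n)$.

(b) Under Assumption 2, $\nu_{\max}=(1+o(1))\big(128n^2\ell/(\pi^2\sigma^2)\big)^{1/3}$ in probability.

(c) The minimum of $\nu_{\max}$ over profiles in $[1/2,3/2]$ is $\Theta(\sqrt{n\ell\ln n})$.

*Remark:* The upper bounds and Theorem 2 remain valid when the plant and the models have damping proportional to inertia, with any common ratio. Such damping commutes with our coordinate changes and does not increase modal energy. The lower bounds are proved only for the undamped chain.

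## VI. Conclusion

Heterogeneity can be the source of a hierarchical model decomposition. For undamped chains and $\ln n\ll\ell=n^{o(1)}$, random inertia reduces the order of the largest model from $\Theta(n)$ to $n^{2/3+o(1)}$. Graded inertia reduces it to $n^{1/2+o(1)}$, which is optimal for connected clusters and inertias in the stated range. The corresponding laws under fixed positive damping and for meshed networks are left open.

## Appendix: Proofs

### A. Deterministic Results

*Proof of Theorem 1:* (a) Delete the modes $j$ for which $\mathrm i\omega_j$ is an eigenvalue of $\hat A_0$. There are at most $n_0/2$ of them, because $\hat A_0$ is real. Likewise, $\mathrm i\omega_j$ is an eigenvalue of $\hat A_i$ for at most $r_i$ modes.

Suppose that $\mathrm i\omega_j$ is an eigenvalue of neither matrix. Take zero inputs and $\xi_i(0)=(v,0)$ with $\|v\|=1$. Set the other states of (3) to zero and choose $x(0)$ so that $e(0)=0$. The Laplace transform of $[\phi_j^{\sf T}\ 0]e$ is bounded by $\varepsilon/\mathrm{Re}\,s$ for $\mathrm{Re}\,s>0$. It equals
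$$\frac{s}{s^2+\omega_j^2}\,\phi_j^{\sf T}E_iv$$
plus a rational function with no pole at $\mathrm i\omega_j$. Letting $s$ approach $\mathrm i\omega_j$ horizontally gives $|\phi_j^{\sf T}E_iv|\le2\varepsilon$. Hence $j$ does not $2\varepsilon$-touch $\mathcal I_i$.

(b) We construct a nearby system with the same frequencies and an exact decomposition. Let $\mathcal J$ be the set of remaining modes. For $j\in\mathcal J$, let $\Pi_j$ be the orthogonal projector onto the vectors that are orthogonal to $\phi_0$ and supported on the clusters $\tau$-touched by $j$. Outside those clusters, $\phi_j$ has norm at most $\sqrt n\,\tau$. Since $\phi_j\perp\phi_0$ and $|\phi_0(k)|\ge(3n)^{-1/2}$,
$$\|\Pi_j\phi_j-\phi_j\|\le\sqrt n\,\tau\,(1+\sqrt{3n})\le3n\tau. \tag{6}$$

At most $r_i-1$ members of $\mathcal J$ touch $\mathcal I_i$. We can therefore choose $v_j\in\mathrm{im}\,\Pi_j$ such that, for each $i$, the restrictions $E_i^{\sf T}v_j$ for these members are independent and orthogonal to $E_i^{\sf T}\phi_0$. Put $\psi_j=\Pi_j\phi_j+tv_j$. For small $t\ne0$, the corresponding restrictions $E_i^{\sf T}\psi_j$ are also independent, because a suitable minor is a nonzero polynomial in $t$. Moreover, $\|\psi_j-\phi_j\|\le4n\tau$.

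Set $\psi_j=\phi_j$ for $j\notin\mathcal J$, including $j=0$, and define
$$Q=\sum_{j=0}^{n-1}\phi_j\psi_j^{\sf T},\qquad\tilde H=Q^{-1}HQ .$$
Then $\|Q-I\|\le4n^{3/2}\tau$, $Q\phi_0=Q^{\sf T}\phi_0=\phi_0$, and $\psi_j^{\sf T}\tilde H=\omega_j^2\psi_j^{\sf T}$.

Let $\Psi=[\psi_j]_{j\in\mathcal J}$, and let the columns of $E_0$ be a basis of $\ker\Psi^{\sf T}$. This space has dimension $g+1$ and is $\tilde H$-invariant, so $\tilde HE_0=E_0\hat H_0$ for some $\hat H_0$. By the independence just arranged, $\mathrm{im}\,\Psi^{\sf T}E_i$ is a coordinate subspace. It is thus invariant under $\mathrm{diag}(\omega_j^2)_{j\in\mathcal J}$. Hence $\Psi^{\sf T}\tilde HE_i=\Psi^{\sf T}E_i\hat H_i$ for some $\hat H_i$, which gives
$$\tilde HE_i=E_i\hat H_i+E_0\hat H_{0i}$$
for some $\hat H_{0i}$. Take $P_0=\mathrm{diag}(E_0,E_0)$, $B_0=[0\ I]^{\sf T}$, and
$$\hat A_i=\begin{bmatrix}0&I\\-\hat H_i&0\end{bmatrix}\ (i\ge0),\qquad\hat R_i=\begin{bmatrix}0&0\\-\hat H_{0i}&0\end{bmatrix}\ (i\ge1).$$
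Then $\sum_iP_i\xi_i$ obeys (2) with $H$ replaced by $\tilde H$. Call the resulting system matrix $\tilde A$.

The flows of $A$ and $\tilde A$ agree on the coordinates of $\phi_0$. On their orthogonal complement, conservation of modal energy gives $\|e^{At}\|\le\max_{j\ge1}\max\{\omega_j,1/\omega_j\}\le n$. Therefore
$$\sup_{t\ge0}\|e^{At}-e^{\tilde At}\|\le Cn\|Q-I\|\le\varepsilon .$$
Variation of constants proves (b).

(c) After the deletion in (a), count the pairs of a remaining mode and a cluster that it $2\varepsilon$-touches. There are at most $\sum_ir_i=n$ such pairs. Every mode touches a cluster, and at least $S(2\varepsilon)-n_0/2$ remaining modes touch two. Hence
$$n\ge(n-1-n_0/2)+(S(2\varepsilon)-n_0/2),$$
which is the lower bound.

For the upper bound, delete the $S(\tau)$ interarea modes. By (6), the remaining vectors $\Pi_j\phi_j$ are independent. Those belonging to $\mathcal I_i$ lie in a space of dimension $r_i-1$, so (b) applies. □

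*Proof of Theorem 2:* For each mode that $\tau$-touches only one cluster, put $\psi_j=\Pi_j\phi_j$. Let $\Pi$ be the orthogonal projector onto the span of these vectors. For all other $j$, including $j=0$, put $\psi_j=(I-\Pi)\phi_j$. By (6), the square matrix $\Psi=[\psi_j]$ is within $Cn^{3/2}\tau$ of the orthogonal matrix $[\phi_j]$. The same holds for the orthogonal matrix $O=\Psi(\Psi^{\sf T}\Psi)^{-1/2}$.

The matrix $\Psi^{\sf T}\Psi$ is block diagonal, with one block for the local modes of each cluster and one for the rest. The local columns of $O$ are therefore supported in their clusters. Use them as $E_iU_i$, and complete each $U_i$ to an orthogonal matrix $[U_i\ V_i]$. Then $W_0$ has $S(\tau)+1$ columns.

Put $W=[W_0\ \cdots\ W_N]$ and $\tilde H=O\,\mathrm{diag}(\omega_j^2)\,O^{\sf T}$. The matrix $W^{\sf T}\tilde HW$ is block diagonal. Hence the off-diagonal block part $\Delta$ of $W^{\sf T}HW$ satisfies
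$$\|\Delta\|\le2\|H-\tilde H\|\le Cn^{3/2}\tau\le\varepsilon .$$
The controlled network consists of the closed loops of (4) connected by $f=-\Delta z$. The small-gain theorem gives internal stability. □

*Proof of Proposition 1:* The modes are $\phi_j(k)=\sqrt{2/n}\cos\frac{\pi j(2k-1)}{2n}$. Each nonzero entry has modulus at least $\sqrt{2/n}\sin\frac\pi{2n}>n^{-3/2}$. The first entry is nonzero and no two adjacent entries vanish. Hence every mode $2\varepsilon$-touches at least $n/(2r)$ clusters. At most $2r$ modes can therefore remain in Theorem 1(a), so $n_0/2\ge n-1-2r$. □

### B. Auxiliary Lemmas

Put $h=\sqrt{\ell/r}$ and
$$\mu_k(\omega)=\sum_{j\ge0:\ \omega_j\le\omega}\phi_j(k)^2 .$$

**Lemma 2.** (a) For every inertia profile, every $k$, and $\omega\ge1/n$,
$$c\min\{1,\omega\}\le\mu_k(\omega)\le8\omega .$$

(b) Let Assumptions 1 and 2 hold, and fix $K\ge1$. Then, w.h.p.,
$$\sum_{k\in\mathcal W}\mu_k(w_k)=\frac1\pi\sum_{k\in\mathcal W}w_k+o(h|\mathcal W|),$$
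uniformly over intervals $\mathcal W$ with $|\mathcal W|\ge r/4$ and sequences with $0\le w_k\le Kh$ and $|w_{k+1}-w_k|\le Kh/r$.

*Proof:* (a) The value $\mu_k(\omega)$ is the maximum of $q_k^2$ over unit vectors $q$ in the span of the $\phi_j$ with $\omega_j\le\omega$. For $\theta=M^{-1/2}q$, we have $\|\theta\|^2\le2$ and $\|\nabla\theta\|\le\omega$, where $\nabla$ takes adjacent differences. The upper bound follows from $\theta_k^2\le\|\theta\|^2/n+2\|\theta\|\|\nabla\theta\|$.

For the lower bound, use
$$g_k(t):=\int\frac{d\mu_k(w)}{w^2+t^2}=m_k\max_{\theta\ne0}\frac{\theta_k^2}{\|\nabla\theta\|^2+t^2\theta^{\sf T}M\theta}. \tag{7}$$
The test vector $\theta_l=\max\{0,1-t|l-k|\}$ gives $g_k(t)\ge1/(13t)$ for $0<t\le1$. By the upper bound and integration by parts, the range $w>\omega$ contributes at most $16/\omega$ to (7). For $\omega\le1$, taking $t=\omega/416$ gives $\mu_k(\omega)/t^2\ge16/\omega$. Monotonicity covers $\omega>1$.

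(b) Since $h\ln n\to0$, we can choose an integer $b$ with $b/\ln n\to\infty$ and $bh\to0$. Divide the chain into blocks with lengths between $b$ and $2b$. By Hoeffding's inequality, w.h.p. all block averages of $\eta_k$ are uniformly $o(1)$. Bounding the variation of $\theta_k^2$ within each block gives
$$|\theta^{\sf T}(M-I)\theta|\le o(1)\|\theta\|^2+4b\|\theta\|\|\nabla\theta\|.$$
Thus, for $t=hs$ with fixed $s>0$, replacing $M$ by $I$ changes the denominator in (7) by a factor $1+o(1)$.

On the infinite line, the kernel of $(L+t^2I)^{-1}$ is $e^{-\rho|k-l|}/(2\sinh\rho)$, where $2\cosh\rho=2+t^2$. If $k$ is at least $\sqrt r$ from both ends, the reflected images are negligible, since $h\sqrt r\to\infty$. For such $k$,
$$\frac h{m_k}\,g_k(hs)\to\frac1{2s}=\int_0^\infty\frac{dw}{\pi(w^2+s^2)} .$$
The functions $(w^2+1)/(w^2+s^2)$, $s>0$, span a dense subspace of $C[0,\infty]$. It follows that $\mu_k(hw)/(m_kh)\to w/\pi$ locally uniformly in $w$. This holds along every sequence of such $k$, and hence uniformly in $k$.

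Now sum over $\mathcal W$. By (a), the machines near the ends contribute $O(h\sqrt r)$. Since $b=o(r)$, the sequence $w_k$ varies by $o(h)$ on each block, and incomplete blocks are negligible. We may therefore replace $m_k$ by its block average $1+o(1)$. □

At frequency $\omega$, the equation $L\theta=\omega^2M\theta$ reads
$$y_{k+1}=T_ky_k,\qquad y_k=\begin{bmatrix}\theta_k\\\theta_{k-1}\end{bmatrix},\qquad T_k=\begin{bmatrix}2-\omega^2m_k&-1\\1&0\end{bmatrix}.$$
Let $y_k(\omega)$ denote the solution with $\theta_0=\theta_1=1$. It depends only on $m_1,\dots,m_{k-1}$. At $\omega=\omega_j$, the corresponding $\theta$ is proportional to $M^{-1/2}\phi_j$.

A *segmented chain* is divided into fixed intervals, called segments. The machines in a segment share one inertia. Different segments have independent inertias with the law in Assumption 2.

**Lemma 3.** Let $\omega\in[1/n,3]$, and let $v$ be a fixed unit vector.

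(a) If $\omega\le1$, any product of $d$ consecutive matrices $T_k$ has norm at most $Cne^{C\omega d}$, for every inertia profile.

(b) Let $T$ be the product over $p$ segments of length $b$. There is $\alpha_0\in(0,1)$ such that, for $\alpha=b\omega\le\alpha_0$ and $|s|\le1$,
$$\mathbb E\|Tv\|^s\le Cn\exp\Big(p\Big[\frac{s(s+2)}{16}\sigma^2\alpha^2+C\alpha^3\Big]\Big).$$

(c) Let $b=1$ and fix $\bar\omega>0$. There is $s\in(0,1]$ such that $\mathbb E\|Tv\|^{-s}\le Ce^{-cp}$ for all $\omega\in[\bar\omega,3]$.

*Proof:* (a) Write $\omega=2\sin(\kappa/2)$, and regard $\zeta_k=e^{\mathrm i\kappa}\theta_k-\theta_{k-1}$ as a vector in $\mathbb R^2$. The change from $y_k$ to $\zeta_k$ has condition number at most $Cn$. Direct substitution gives
$$\zeta_{k+1}=R(\kappa)\Big(I-\frac{\omega^2}{\sin\kappa}\,\eta_kG\Big)\zeta_k,\qquad G=\begin{bmatrix}0&1\\0&0\end{bmatrix},$$
where $\eta_k=m_k-1$ and $R(\kappa)$ is rotation by $\kappa$. Each step has norm at most $1+C\omega$.

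(b) A segment of inertia $1+\eta$ acts on $\zeta$ as $R(b\kappa)Z$, where
$$Z=I-\alpha\eta G+Y,\qquad\|Y\|\le C\alpha^2 .$$
Since $\det Z=1$, we have $\mathrm{tr}\,Y=O(\alpha^3)$. For $w=(\cos\varphi,\sin\varphi)$, Taylor expansion gives
$$\mathbb E\|Zw\|^s=1+\sigma^2\alpha^2\Big(\frac s2\sin^2\varphi+\frac{s(s-2)}8\sin^22\varphi\Big)+s\,w^{\sf T}(\mathbb EY)w+O(\alpha^3).$$
This equals $1+\chi\alpha^2+\alpha^2f(\varphi)+O(\alpha^3)$. Here $\chi=s(s+2)\sigma^2/16$, and $f$ is a combination of $e^{\pm2\mathrm i\varphi}$ and $e^{\pm4\mathrm i\varphi}$ with bounded coefficients.

Solve $g(\varphi)-g(\varphi+b\kappa)=\alpha^2f(\varphi)$ term by term. Since $b\kappa=\alpha+O(\alpha^3)$, the functions $g,g',g''$ are $O(\alpha)$. Let $\varphi'$ be the angle after the segment. Both $\|Zw\|^s-1$ and $\varphi'-\varphi-b\kappa$ are $O(\alpha)$, and their means are $O(\alpha^2)$ because $\mathbb E\eta=0$. Hence
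$$\mathbb E\big[\|Zw\|^sg(\varphi')\big]=g(\varphi+b\kappa)+O(\alpha^3).$$
Adding the two expansions yields
$$\mathbb E\big[\|Zw\|^s(1+g(\varphi'))\big]\le(1+g(\varphi))\,e^{\chi\alpha^2+C\alpha^3}.$$
Choose $\alpha_0$ so that $|g|\le1/2$, iterate over the segments, and return to the coordinates $y_k$.

(c) We use Furstenberg's theorem in the following form [15, Part A, Chs. II–III]. Suppose that bounded i.i.d. matrices in $SL_2(\mathbb R)$ generate a noncompact closed group that preserves no finite union of lines. Then their $p$-fold product $T$ satisfies $p^{-1}\mathbb E\ln\|Tv\|\to\gamma>0$, uniformly over unit vectors $v$.

For transfer matrices $T',T''$ with distinct inertias, $T'(T'')^{-1}$ and $(T'')^{-1}T'$ are nontrivial upper and lower unipotent matrices. The hypotheses therefore hold. For each $\omega$, some $p_0$ gives $\inf_v\mathbb E\ln\|Tv\|\ge1$, so $\sup_v\mathbb E\|Tv\|^{-s}<1$ for small $s>0$. This inequality persists near $\omega$, and for smaller $s$ by Jensen's inequality. Iteration and compactness of $[\bar\omega,3]$ finish the proof. □

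The next lemma passes from fixed frequencies to the random eigenfrequencies.

**Lemma 4.** Consider a segmented chain.

(a) For each $k$, let $F_k\subset[1/n,3]$ be a measurable random set that does not depend on the inertia of the segment containing $k$. Then
$$\mathbb P\big(\exists\,j\ge1,\,k:\ |\phi_j(k)|\ge1/n,\ \omega_j\in F_k\big)\le Cn^5\max_k\mathbb E|F_k| .$$

(b) W.h.p., whenever $j\ge1$, $|\phi_j(k)|\ge1/n$, and $a$ is no larger than the first index of the segment containing $k$,
$$|\phi_j(a')|\le2n^9|\phi_j(a)|\qquad\text{for all }a'\le a .$$
The mirror statement holds to the right of $k$.

*Proof:* (a) Fix $j$, $k$, and all inertias except the value $m$ on the segment containing $k$. First-order perturbation gives
$$\frac{\partial\omega_j}{\partial m}=-\frac{\omega_j}{2m}\sum_{l\text{ in the segment}}\phi_j(l)^2\le0 .$$
This derivative has modulus at least $1/(3n^3)$ when $|\phi_j(k)|\ge1/n$. By a change of variables, the values of $m$ in the event have measure at most $3n^3|F_k|$. Use the density bound and sum over $j,k$.

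(b) Let $H_{<a}$ be the principal submatrix of $H$ on $\{1,\dots,a-1\}$. Let $F_k$ consist of the $\omega\in[1/n,3]$ for which $\omega^2$ is within $n^{-9}$ of an eigenvalue of some $H_{<a}$ with $a$ as stated. Then $|F_k|\le n^{-6}$, so (a) excludes $F_k$ w.h.p. The eigenvalue equation gives
$$\|(H_{<a}-\omega_j^2I)(\phi_j)_{<a}\|\le2|\phi_j(a)|,$$
and the claim follows. □

### C. Random and Designed Chains

*Proof of Lemma 1:* By reflection, it suffices to treat $a<k$. Put $\rho(\omega)=\|y_k(\omega)\|/\|y_a(\omega)\|$. On the event of Lemma 4(b), the condition $|\phi_j(k)|\ge1/n$ implies
$$cn^{-10}/\rho(\omega_j)\le|\phi_j(a)|\le C/\rho(\omega_j). \tag{8}$$
Conditionally on $y_a$, Lemma 3 applies to $\rho$ with $b=1$ and $p=d$. Set
$$\Gamma=\sigma^2\omega^2d/8=\ell\,(\omega/\Omega(d))^2 .$$
Choose $\bar\omega$ small enough to absorb the cubic term in Lemma 3(b). For $1/n\le\omega\le\bar\omega$, we obtain
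$$\mathbb E\rho^{-\beta}\le Cne^{-\beta(1-\beta)\Gamma},\qquad\mathbb E\rho^\beta\le Cne^{\beta(1+\beta)\Gamma}.$$
Note that $(1-\beta)(1+\beta)^2>1$ and $(1+\beta)(1-\beta)^2<1$. Markov's inequality therefore gives
$$\begin{aligned}\mathbb P(\rho\le n^4e^\ell)&\le n^Ce^{-c\ell}&&\text{if }\omega\ge(1+\beta)\Omega(d),\\ \mathbb P(\rho\ge n^{-11}e^\ell)&\le n^Ce^{-c\ell}&&\text{if }\omega\le(1-\beta)\Omega(d).\end{aligned}$$
By Lemma 3(c), the first bound also holds for $\omega\in[\bar\omega,3]$ when $d\ge K\ell$ and $K$ is large.

Let $F_k$ be the set of frequencies at which one of these exceptional events occurs, in its stated range, for some $a<k$. This set does not depend on $m_k$. By Fubini's theorem, $\mathbb E|F_k|\le n^Ce^{-c\ell}=o(n^{-5})$. Lemma 4(a) and (8) give both claims. □

The remaining proofs use two counting facts. First, any set $\mathcal G$ of modes satisfies
$$|\mathcal G|=\sum_k\sum_{j\in\mathcal G}\phi_j(k)^2, \tag{9}$$
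and the terms with $|\phi_j(k)|<1/n$ contribute at most one in total.

Second, in an interval of $r'\le r$ machines, let $d_k\ge1$ be the position of $k$ counted from the nearer end. For any nonincreasing $f\ge0$,
$$\frac1{r'}\sum_kf(d_k)\ge\frac2{r'}\int_0^{r'/2}f(t+1)\,dt\ge\frac2r\int_0^{r/2}f(t+1)\,dt. \tag{10}$$

*Proof of Theorem 3:* Fix $\beta\in(0,1/4]$, and work on the events of Lemmas 1 and 2(b). We use $\int_0^X\Omega(t)\,dt=2X\Omega(X)$. The constants in $O(\beta)$ below depend only on $\sigma$.

*Lower bound.* Take any clusters of size at most $r$. Split the chain into maximal intervals contained in a single cluster, and discard the first and last interval. The remaining machines form an interval $\mathcal W$ with $|\mathcal W|\ge n-2r$. Each $k\in\mathcal W$ is at distance $d_k$ from a machine of another cluster, where $d_k$ refers to its maximal interval.

Put $f(d)=\min\{(1-\beta)\Omega(d),h/\beta\}$. For large $n$, we have $f\le\bar\omega$. By Lemma 1(b), every mode with $|\phi_j(k)|\ge1/n$ and $\omega_j\le f(d_k)$ is interarea at level $2\varepsilon$. Thus (9) gives
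$$S(2\varepsilon)\ge\sum_{k\in\mathcal W}\mu_k(f(d_k))-2,$$
where the subtraction accounts for the small entries and for $\phi_0$.

The sequence $f(d_k)$ is $O(h)$ and has increments $O(h/r)$. Lemma 2(b) and (10) yield
$$S(2\varepsilon)\ge(2-O(\beta)-o(1))\,n\omega_*/\pi,$$
uniformly over cluster sets. By Theorem 1(c), the same bound holds for $\nu(r,\varepsilon)$. It also holds for $S(\tau)\ge S(2\varepsilon)$.

*Upper bound.* Take regular clusters, so that $r_i=(1-o(1))r$. Put $\Omega_+=(1+\beta)\Omega$. For $3r/8\le X\le r$ and consecutive machines $k(1),k(2),\dots$, listed in either direction,
$$\sum_{d\le X}\mu_{k(d)}(\Omega_+(d))=\frac2\pi X\Omega_+(X)+o(rh). \tag{11}$$
Indeed, for small fixed $\delta$, the terms with $d\le\delta r$ contribute $O(\sqrt\delta\,rh)$ by Lemma 2(a). Apply Lemma 2(b) to the other terms, and let $\delta\to0$.

Now set $X=(1-\beta)r/2$ and $\hat\omega=\Omega_+(X)$, and delete all modes with $\omega_j\le\hat\omega$. We count by (9) the remaining modes that $\tau$-touch $\mathcal I_i$. Apart from the small entries, the contributions are as follows.

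- The machines in $\mathcal I_i$ contribute at most $\sum_{k\in\mathcal I_i}(1-\mu_k(\hat\omega))=r_i-r\hat\omega/\pi+o(rh)$.
- The outside machines within distance $K\ell$ contribute at most $2K\ell=o(rh)$.
- By Lemma 1(a), an outside machine $k$ at distance $d\ge K\ell$ contributes nothing if $d>X$, and at most $\mu_k(\Omega_+(d))-\mu_k(\hat\omega)$ otherwise. By (11) and Lemma 2(b), each side contributes at most $X\hat\omega/\pi+o(rh)$.

Since $rh\to\infty$, the total is at most
$$r_i-\frac{(r-2X)\hat\omega}{\pi}+o(rh)=r_i-\frac{\beta r\hat\omega}\pi+o(rh)\le r_i-1,$$
uniformly in $i$. Theorem 1(b) now gives
$$\nu_{\rm c}(r,\varepsilon)\le2\sum_k\mu_k(\hat\omega)=(2+O(\beta)+o(1))\,n\omega_*/\pi .$$

Finally, apply (9) to the interarea modes at level $\tau$. By Lemma 1(a), a machine with $d_k\ge K\ell$ contributes at most $\mu_k(\Omega_+(d_k))$, apart from the small entries. By (11), each of the $2N$ half-clusters contributes at most $(1+\beta)r\omega_*/\pi+o(rh)$. Hence
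$$S(\tau)\le(2+2\beta+o(1))\,n\omega_*/\pi .$$
Let $\beta\to0$ and use $2\omega_*/\pi=8h/(\pi\sigma)$. □

*Proof of Theorem 4:* (a) Discard the clusters containing any of $1,2,n-1,n$. At least $n-2r-2$ machines remain. For each remaining $k$, there are two adjacent machines outside its cluster at distances $d_k$ and $d_k+1$.

Suppose that a mode satisfies $|\phi_j(k)|\ge1/n$ and $\omega_j\le\min\{1,c_0\ell/d_k\}$, where $c_0$ is a small absolute constant. By Lemma 3(a), the transfer from that pair to $k$ has norm at most $Cne^{\ell/2}$. Thus one of the two entries of $\phi_j$ has modulus at least $cn^{-2}e^{-\ell/2}>2\varepsilon$, and the mode is interarea.

Equations (9) and (10) and Lemma 2(a) give
$$S(2\varepsilon)\ge c\sum_{k\text{ remaining}}\min\{1,\ell/d_k\}-2\ge c\,\frac{n\ell}r\ln\frac r\ell .$$
Apply Theorem 1(c).

(b) Let $\eta$ be uniform on $[-\delta,\delta]$, and take regular clusters. Put $p=\lceil K\ell\rceil$, with a constant $K$ chosen below. Let $\bar b$ be the largest power of two with $p\bar b\le r/8$. From each end of each cluster, place successive *stages* $b=1,2,4,\dots,\bar b$, where stage $b$ consists of $p$ segments of length $b$. The stages occupy fewer than $r/4$ machines at each end. The middle of the cluster forms one further segment. Draw the segment inertias independently.

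For a machine with $d_k\ge2p$, let $b_k\le\bar b$ be the largest power of two with $2pb_k\le d_k$. Then $b_k\ge d_k/(16p)$. All stages $b\le b_k$ lie between $k$ and the corresponding ends of its cluster.

Decrease $\alpha_0$ so that the exponent in Lemma 3(b), with $s=-1$, is at most $-p\sigma^2\alpha^2/32$. For $\omega\in[\alpha_0/b_k,3]$, select a stage $b\le b_k$ to the left of $k$ as follows. If $\omega>\alpha_0$, take $b=1$. Otherwise take $b$ with $\alpha_0/2<b\omega\le\alpha_0$. Let $a$ be the first machine of that stage. Lemma 3(b) or (c) gives
$$\mathbb P\big(\|y_{a+pb}(\omega)\|\le\tau^{-2}\|y_a(\omega)\|\big)\le Cn\tau^{-2}e^{-cp}\le n^{-6}$$
for sufficiently large $K$. This event does not involve the segment containing $k$.

By Lemma 4(a), w.h.p. every mode with $|\phi_j(k)|\ge1/n$ and $\omega_j\ge\alpha_0/b_k$ has $|\phi_j(a)|\le C\tau^2$ at its selected stage. By Lemma 4(b), all its entries to the left of $a$ have modulus at most $Cn^9\tau^2\le\tau$. The same argument applies on the right, so the mode $\tau$-touches only the cluster of $k$.

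Consequently, apart from the small entries, machine $k$ contributes at most $\mu_k(\alpha_0/b_k)\le C\ell/d_k$ to the count (9) of interarea modes. A machine with $d_k<2p$ contributes at most one. Thus, w.h.p.,
$$S(\tau)\le1+C\sum_k\min\{1,\ell/d_k\}\le C\,\frac{n\ell}r\ln\frac r\ell .$$
In particular, such a profile exists. Theorem 1(c) completes the proof. □

*Proof of Proposition 2:* Part (a) follows from Proposition 1 and the trivial bound $\nu_{\max}\le2n$.

For (b), the two orders balance at $r_*=(16n^2\ell/(\pi^2\sigma^2))^{1/3}$. Assumption 1 holds at $r=\lfloor(1\pm\beta)r_*\rfloor$ for every fixed small $\beta>0$. Apply Theorem 3 at these two values, use that $\nu_{\rm c}$ is nonincreasing in $r$, and let $\beta\to0$.

For (c), take $r=\lceil\sqrt{n\ell\ln n}\rceil$. Assumption 1 holds and $\frac{n\ell}r\ln\frac r\ell=\Theta(r)$. Theorem 4(b) gives the upper bound. Theorem 4(a) and monotonicity in $r$ give the lower bound. □
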